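# One-vs-Neighbors Approximation to Softmax and Its Optimal Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-vs-each bound of Titsias replaces a softmax probability by a product of pairwise probabilities, one for every competing label. We ask which of these comparisons are needed when the labels are $d$-bit vectors with linear scores, so that there may be exponentially many of them. We show that the comparisons with the neighbors of a label, in the convex hull of all labels, are necessary, and that they are sufficient when made at a higher temperature. The smallest temperature that works for every label set is

$$\log d-2\log\log d-\log\log\log d+O(1).$$

Without tempering, the product over neighbors is a lower bound up to a factor $e^{-d/e}$, and the constant $1/e$ is optimal. We also find the optimal constant at every other fixed temperature. Finally, a label that beats each of its $\Delta$ neighbors by a margin of order $\log^2\Delta$ has probability above one half, however many labels there are, and this order is best possible.

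## 1 Introduction

In structured classification a label is a combinatorial object, such as a tree, a matching or a clustering, encoded by a binary vector. Given a label set $\mathcal Y\subseteq\{0,1\}^d$, the softmax model is

$$p_\theta(y)=\frac{e^{f_y}}{\sum_{u\in\mathcal Y}e^{f_u}},\qquad f_y=\theta^\top y, \tag{1}$$

where $\theta\in\mathbb R^d$ may be any function of an input. Titsias (2016) avoids the normalizing constant through the one-vs-each bound

$$p_\theta(y)\ge\prod_{u\ne y}\sigma(f_y-f_u), \tag{2}$$

where $\sigma$ is the sigmoid. When the scores are unrestricted, no factor in (2) can be dropped. In (1), however, as many as $2^d$ scores depend on only $d$ parameters, and most comparisons may be redundant.

In this paper we determine which factors must be kept and what it costs to discard the others. Let $\mathcal N(y)$ be the set of labels joined to $y$ by an edge of the polytope $\operatorname{conv}\mathcal Y$. We call these the *neighbors* of $y$ and study the inequality

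$$p_\theta(y)\ge\prod_{u\in\mathcal N(y)}\sigma\!\left(\frac{f_y-f_u}{T}\right)^{T}, \tag{3}$$

where $T>0$ is a temperature. Like (2), it has no variational parameters, and the logarithm of its right side is a sum of concave pairwise terms. Firstly, we find up to an additive constant the least $T$ for which (3) holds for all label sets. Secondly, for each fixed $T$ we find the exact exponential rate at which it can fail. Thirdly, we obtain bounds of optimal order on the margin that makes a label probable and on the number of nearly optimal labels.

Among earlier work, the bounds of Bouchard (2007) and Ruiz et al. (2018) have a term for every label, as (2) does. Comparing a label with nearby labels only is an old idea (Besag, 1975; Smith and Eisner, 2005; Sontag et al., 2010; Dawid et al., 2012), recently developed for combinatorial label sets by Vivier-Ardisson et al. (2025). The guarantees in that literature concern consistency and optimization. We know of no earlier bound that controls the exact likelihood of an arbitrary binary label set through its neighbors.

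Our proofs borrow from set cover and from entropy methods. Chvátal's (1979) theorem yields temperature $1+\log d$, as we explain in Section 2.3. The optimal temperature is smaller even than the ratio $\log d-\log\log d+\Theta(1)$ of greedy unweighted set cover (Slavík, 1997). To reach it we prove an entropy inequality that resembles the fractional Shearer inequality (Madiman and Tetali, 2010), except that the cover depends on the random outcome.

## 2 One-vs-neighbors lower bound on the softmax

Section 2.1 proves the bounds, Section 2.2 shows that they are optimal, and Section 2.3 identifies label sets that allow a lower temperature. Logarithms are natural, and we write

$$\ell(\theta,y)=-\log p_\theta(y),\qquad \ell_T(\theta,y)=T\sum_{u\in\mathcal N(y)}\log\left(1+e^{(f_u-f_y)/T}\right).$$

Thus (3) says that $\ell\le\ell_T$. Put $\eta(s)=-s\log s$ and $h(s)=\eta(s)+\eta(1-s)$, and let $H$ denote Shannon entropy. We will use the identity

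$$T\log(1+e^{t/T})=\max_{0\le m\le1}\{mt+Th(m)\}, \tag{4}$$

which also shows that $\ell_T$ is nondecreasing in $T$.

### 2.1 Derivation of the bound

Flipping a bit in every label, and changing the sign of the corresponding parameter, preserves score differences and adjacency. We may therefore assume that $y=0$. We identify labels with subsets of $[d]=\{1,\dots,d\}$, and sums over $u$ run over $\mathcal N(0)$.

A polytope lies in the cone spanned by its edges at any vertex (Ziegler, 1995, Lemma 3.6). For every label $S$ we can thus fix coefficients $\lambda_u(S)\ge0$ such that

$$\sum_{u\ni i}\lambda_u(S)=S_i,\qquad i=1,\dots,d. \tag{5}$$

Because the labels are binary, $\lambda_u(S)\le1$, and $\lambda_u(S)=0$ unless $u\subseteq S$. In particular, every nonempty label contains a neighbor.

Draw $S$ from $p_\theta$ and set $m_u=\mathbb E\lambda_u(S)$. Then $\ell=H(S)+\mathbb Ef_S=H(S)+\sum_um_uf_u$, so (4) gives

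$$\ell-\ell_T\le H(S)-T\sum_uh(m_u). \tag{6}$$

It remains to bound the entropy of a random label by its mean coefficients. We do this by revealing its bits one at a time.

**Lemma 1.** *Let $S$ have any distribution on $\mathcal Y$. Put $m_u=\mathbb E\lambda_u(S)$ and $s_i=P(S_i=1\mid S_1,\dots,S_{i-1})$. Then*

$$\sum_{i=1}^d\mathbb E\,\eta(s_i)\le\sum_u\eta(m_u).$$

*Proof.* Let $M_u^i=\mathbb E[\lambda_u(S)\mid S_1,\dots,S_i]$ and $\Phi_i=\sum_u\eta(M_u^i)$. We claim that

$$\mathbb E[\Phi_i\mid S_1,\dots,S_{i-1}]\le\Phi_{i-1}-\eta(s_i).$$

Condition on the first $i-1$ bits. If $s_i=0$, revealing bit $i$ changes nothing and the claim holds, so suppose $s_i>0$.

For $u\ni i$, the variable $M_u^i$ vanishes when $S_i=0$. It therefore equals $M_u^{i-1}/s_i$ when $S_i=1$, and the conditional mean of $\eta(M_u^i)$ is

$$s_i\,\eta(M_u^{i-1}/s_i)=\eta(M_u^{i-1})+M_u^{i-1}\log s_i.$$

By (5), $\sum_{u\ni i}M_u^{i-1}=s_i$, so these terms together decrease by $\eta(s_i)$ in mean. The terms with $u\not\ni i$ do not increase in mean, since $\eta$ is concave. This proves the claim. Take expectations, sum over $i$, and use $\Phi_0=\sum_u\eta(m_u)$ and $\Phi_d\ge0$. ∎

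The lemma gives a bound at every temperature. Define

$$\psi(T)=\max_{0\le s\le1}\{h(s)-T\eta(s)\}.$$

**Proposition 2.** *For all $\mathcal Y\subseteq\{0,1\}^d$, $y\in\mathcal Y$, $\theta$ and $T>0$, we have $\ell\le\ell_T+d\,\psi(T)$. In particular,*

$$p_\theta(y)\ge e^{-d/e}\prod_{u\in\mathcal N(y)}\sigma(f_y-f_u).$$

*Proof.* By the chain rule and Lemma 1,

$$H(S)=\sum_i\mathbb E\,h(s_i)\le d\,\psi(T)+T\sum_u\eta(m_u).$$

Apply (6) and $\eta\le h$. Finally, $\psi(1)=\max_s\eta(1-s)=1/e$. ∎

The correction $d\,\psi(T)$ is positive for every $T$. To remove it, we first describe most of $S$ by a random collection of neighbors, and use Lemma 1 only for what is left.

**Proposition 3.** *Let $\tau\ge2$ be an integer with*

$$d\le\tfrac12\,\tau(\tau-1)\,e^\tau\log\tau. \tag{7}$$

*Then (3) holds with $T=\tau+1$ for all $\mathcal Y\subseteq\{0,1\}^d$, $y\in\mathcal Y$ and $\theta$.*

*Proof.* Given $S$, call a neighbor $u$ *light* if $\lambda_u(S)\le1/\tau$ and *heavy* otherwise. Let $\nu=\nu(S)$ be the sum of the light coefficients.

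*A random partial cover.* Form a set $R$ of neighbors as follows. Include all heavy neighbors. Then include the results of $\lfloor\tau\nu\rfloor$ independent draws from the light neighbors, with probabilities $\lambda_u(S)/\nu$. At this point a light $u$ is present with probability at most $\tau\lambda_u(S)\le1$. If it is absent, add it with the conditional probability that makes

$$P(u\in R\mid S)=\tau\lambda_u(S).$$

Every member of $R$ is a subset of $S$. Let $U=S\setminus\bigcup_{u\in R}u$ be the uncovered part.

Suppose that $i\in S$ lies in no heavy neighbor. By (5), the light neighbors containing $i$ have total coefficient one. Hence $\nu\ge1$ and $\lfloor\tau\nu\rfloor\ge(\tau-1)\nu$, so

$$P(i\in U\mid S)\le\left(1-\frac1\nu\right)^{(\tau-1)\nu}\le e^{-(\tau-1)}e^{-(\tau-1)/(2\nu)}\le\frac{2\nu e^{-\tau}}{\tau-1}.$$

Here we used $-\log(1-x)\ge x+x^2/2$ and $e^{-x}\le1/(ex)$. No other coordinate can belong to $U$. By (7),

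$$\mathbb E|U|\le\tau\log\tau\;\mathbb E\nu. \tag{8}$$

*The entropy of the cover.* Fix $u$ and let $I_u$ be the indicator of $u\in R$. Given $(S,I_u)$, draw $X\in\{0,1\}^\tau$ as follows.

- If $I_u=0$, set $X=0$.
- If $I_u=1$ and $u$ is light, let $X$ be a uniformly random unit vector.
- If $u$ is heavy, choose the number of ones from $\{\lfloor\tau\lambda_u(S)\rfloor,\lceil\tau\lambda_u(S)\rceil\}$ with mean $\tau\lambda_u(S)$, and place them uniformly. This number is at least one.

Each coordinate of $X$ has mean $m_u$, and $I_u$ is the indicator of $X\ne0$. Therefore

$$\tau h(m_u)\ge H(X)=H(I_u)+H(X\mid I_u)\ge H(I_u)+H(X\mid I_u,S).$$

The last term is at least $\log\tau\cdot\mathbb E[\tau\lambda_u(S)\mathbf 1\{u\text{ light}\}]$. Summing over $u$ gives

$$H(R)\le\sum_uH(I_u)\le\tau\sum_uh(m_u)-\tau\log\tau\;\mathbb E\nu. \tag{9}$$

*The remaining entropy.* Now let $s_i=P(S_i=1\mid R,S_1,\dots,S_{i-1})$. If $R$ covers $i$, then $s_i=1$ and $\eta(1-s_i)=0$. Otherwise we use $\eta(1-s_i)\le s_i$. It follows that $\sum_i\mathbb E\,\eta(1-s_i)\le\mathbb E|U|$. Applying Lemma 1 to the law of $S$ given $R$, and then Jensen's inequality, we get

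$$H(S\mid R)\le\mathbb E|U|+\sum_u\mathbb E\,\eta\big(\mathbb E[\lambda_u(S)\mid R]\big)\le\mathbb E|U|+\sum_u\eta(m_u). \tag{10}$$

Together, (8)–(10) give $H(S)\le H(R)+H(S\mid R)\le(\tau+1)\sum_uh(m_u)$. The result follows from (6). ∎

**Remark.** Condition (7) allows $T=7$ for all label sets with $d\le10^4$, and $T=11$ for $d\le2\cdot10^6$. Both propositions remain true for any set of competitors containing $\mathcal N(y)$, since each extra factor is at most one.

### 2.2 Optimality of the bound

We first show that the choice of competitors is forced.

**Proposition 4.** *If $\mathcal C\subseteq\mathcal Y\setminus\{y\}$ omits a neighbor of $y$, then there are no constants $c,T>0$ such that $p_\theta(y)\ge c\prod_{v\in\mathcal C}\sigma((f_y-f_v)/T)^T$ for all $\theta$.*

*Proof.* Let $u$ be the omitted neighbor. The edge $[y,u]$ is a face containing no other label, so for some $\theta_0$ the score is maximized exactly at $y$ and $u$. Put $\theta_1=\theta_0+\varepsilon(u-y)$ with $\varepsilon>0$ small. Under $\theta_1$, the label $u$ beats $y$, and $y$ beats every other label. Along $\theta=t\theta_1$ with $t\to\infty$, the product tends to one while $p_\theta(y)$ tends to zero. ∎

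Next, let $G(d,T)$ be the supremum of $\ell-\ell_T$ over all $\mathcal Y\subseteq\{0,1\}^d$, $y\in\mathcal Y$ and $\theta$. Let $T^*(d)$ be the least $T$ for which (3) holds for all of these.

**Proposition 5.** *As $d\to\infty$:*

*(a) $G(d,T)=d\,\psi(T)-o(d)$ for every fixed $T>0$.*

*(b) $T^*(d)=\log d-2\log\log d-\log\log\log d+O(1)$.*

The upper bounds are Propositions 2 and 3. Both lower bounds come from one construction, given in the Appendix.

**Remark.** At $T=1$ the construction has $\prod_{u\in\mathcal N(y)}\sigma(f_y-f_u)\ge e^{-3}$, although $p_\theta(y)\le e^{-d/e+o(d)}$. A model can thus do well in its local comparisons and still give the label an exponentially small probability.

### 2.3 Comparison with Titsias' bound

For many familiar label sets, the factors of (2) belonging to non-neighbors can simply be deleted, which makes the bound tighter. A temperature independent of $d$ is also available whenever neighbors differ in few bits.

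**Proposition 6.** *(a) Inequality (3) holds with $T=1$ if $\mathcal Y$ is the set of bases of a matroid, or the set of all binary solutions of a linear system $Ay=b$.*

*(b) For any $\mathcal Y$, it holds with $T=1+\log D$ if all neighbors of $y$ are within Hamming distance $D\ge1$ of $y$.*

*Proof.* Flip bits so that $y=0$.

(a) It suffices to show that each label is a disjoint union of neighbors. The terms $e^{f_S}$ then appear as distinct terms in the expansion of $\prod_u(1+e^{f_u})$, as in Titsias' argument. The decompositions themselves are classical.

After the flips, a linear system becomes homogeneous. A nonempty solution $S$ contains a neighbor $u$, and $S\setminus u$ is again a solution, so induction applies.

For matroid bases $B,B'$, Brualdi (1969) gives a bijection $\pi:B\setminus B'\to B'\setminus B$ such that every $B-i+\pi(i)$ is a basis. After the flips, each label is therefore a disjoint union of two-element labels. Each of these contains a neighbor. As there are no one-element labels, each is itself a neighbor.

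(b) We use the theorem of Chvátal (1979): for sets of size at most $D$ with nonnegative costs, some cover costs at most $1+\log D$ times as much as any fractional cover.

Write $f_u=f_u^+-f_u^-$ and give $u$ the cost $f_u^-$. By (5), $S$ has a cover $C(S)$, made of neighbors with $\lambda_u(S)>0$, of cost at most $T\sum_u\lambda_u(S)f_u^-$. At no extra cost, add to it every $u$ with $\lambda_u(S)>0$ and $f_u>0$. Since $\lambda_u(S)\le1$,

$$f_S\le\sum_{u\in C(S)}\left(f_u^+-\frac{f_u^-}{T}\right)\le\sum_{u\in C(S)}\frac{f_u}{T}+\left(1-\frac1T\right)\sum_uf_u^+.$$

The union of $C(S)$ is $S$, so distinct labels have distinct covers. Exponentiating and summing over $S$ gives $\ell\le\ell_T/T+(1-1/T)\sum_uf_u^+$. This is at most $\ell_T$, because $\sum_uf_u^+\le\ell_T$. ∎

For one-hot labels all pairs are adjacent, and part (a) reduces to (2). For spanning trees of the complete graph on $n$ nodes, the neighbors are the single edge exchanges. There part (a) keeps $O(n^3)$ of the $n^{n-2}-1$ factors.

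## 3 Stochastic optimization for structured classification

Consider data $(x_n,y_n)$ and parameters $\theta_n=\theta(x_n;w)$. The cost $\sum_n\ell_1(\theta_n,y_n)$ is a sum over data points and neighbors. If neighbors can be sampled with known probabilities, the doubly stochastic scheme of Titsias (2016) applies to it.

Since $\ell_T(T\theta,y)=T\ell_1(\theta,y)$, training need not involve the temperature. For any $w$ and any $T\ge T^*(d)$,

$$-\sum_n\log p_{T\theta_n}(y_n)\le T\sum_n\ell_1(\theta_n,y_n). \tag{11}$$

A small local cost therefore certifies a small exact log loss for the model whose scores are multiplied by $T$. The unscaled model is the one that estimates the probabilities, as the usual argument for local scoring rules (Dawid et al., 2012) shows.

**Proposition 7.** *If $y\sim p_{\theta^*}$, then $\theta$ minimizes $\mathbb E\,\ell_1(\theta,y)$ if and only if $p_\theta=p_{\theta^*}$.*

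*Proof.* An edge $\{y,u\}$ contributes $-p_{\theta^*}(y)\log\sigma(t)-p_{\theta^*}(u)\log\sigma(-t)$, where $t=\theta^\top(y-u)$. This is uniquely minimized at $t=\theta^{*\top}(y-u)$, so $\theta^*$ minimizes all contributions simultaneously. The graph of a polytope is connected, and hence the score differences along its edges determine the distribution. ∎

A label that beats its neighbors maximizes the score. The next result says by how much it must beat them to hold most of the probability. It involves neither $d$ nor $|\mathcal Y|$.

**Proposition 8.** *Suppose that $y$ has $\Delta\ge1$ neighbors and that $f_y-f_u\ge\gamma>0$ for each of them. Put $T=1+\log\Delta$.*

*(a) If $\gamma\ge T\log(2T\Delta)$, then $p_\theta(y)\ge e^{-1/2}>1/2$. This threshold is $(1+o(1))\log^2\Delta$.*

*(b) For every $\alpha\ge1$, at most $e^{1/2}(2T\Delta)^{\alpha T}$ labels have score at least $f_y-\alpha\gamma$.*

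*Proof.* Take $y=0$. By (5), the labels span a space of dimension at most $\Delta$. Project onto at most $\Delta$ coordinates, chosen so that the projection is injective on that space. The labels stay binary, adjacency is preserved, and the scores stay linear. Proposition 6(b) then gives

$$\ell\le\ell_T\le T\Delta e^{-\gamma/T},$$

which proves (a). For (b), rescale $\theta$ and $\gamma$ so that $\gamma=T\log(2T\Delta)$. Each label counted contributes at least $e^{-\alpha\gamma}$ to $e^\ell\le e^{1/2}$. ∎

Part (b) is an analogue, for arbitrary binary label sets, of the $O(n^{2\alpha})$ bound on the number of cuts within a factor $\alpha$ of the minimum in an $n$-node graph (Karger and Stein, 1996).

## 4 Examples

### 4.1 Subspaces

This example shows that the squared logarithm in Proposition 8 is needed. It extends the standard integrality gap example for set cover (Vazirani, 2001, Chapter 13).

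Index the bits by $\xi\in\mathbb F_2^n$. For each subspace $W\subseteq\mathbb F_2^n$, let the label $y^W$ indicate the vectors $\xi$ that are not orthogonal to all of $W$. Such a $\xi$ has inner product one with exactly half of $W$, so

$$y^W=\frac2{|W|}\sum_{x\in W\setminus\{0\}}y^{\{0,x\}}.$$

Thus every neighbor of $0$ comes from a line. Each line label has minimal support and is therefore a neighbor, which gives $\Delta=2^n-1$. Counting graphs of linear maps shows that there are at least $2^{\lfloor n^2/4\rfloor}$ labels.

Set every parameter to $-\gamma2^{1-n}$. The neighbors have score $-\gamma$, and all labels have score above $-2\gamma$. Hence $\Delta^{\Omega(\log\Delta)}$ labels lie within $2\gamma$ of the optimum, and

$$p_\theta(0)\le e^{2\gamma}\,2^{-\lfloor n^2/4\rfloor}.$$

Probability one half requires $\gamma=\Omega(\log^2\Delta)$.

### 4.2 Clustering

A logarithmic temperature is already needed for a natural prediction problem. Let $n$ be a power of two, and let the labels be the partitions of $n$ items into any number of clusters of equal size. Use $d=\binom n2$ bits, indicating which pairs are separated. The label $0$ is the single cluster.

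Take a partition into $\kappa\ge2$ clusters and divide the clusters at random into two groups of $\kappa/2$. Items in different clusters are separated with probability $\kappa/(2\kappa-2)$, and items in the same cluster never are. Every nonzero label is thus a positive combination of bisections. So the neighbors of $0$ are among the at most $2^n$ bisections, each of which has $n^2/4$ ones.

For $T\ge1$, put $\gamma=T\log(T2^n)$ and set every parameter to $-4\gamma/n^2$. Then $\ell_T\le1$, and all scores are at least $-2\gamma$. The $(n-1)!!$ partitions into pairs alone give

$$\ell\ge\tfrac12n\log n-O(n)-2T(n\log2+\log T).$$

For every fixed $0<c<1/(4\log2)$ and all large $n$, inequality (3) therefore fails at $T=c\log n$.

## 5 Discussion

For binary labels with linear scores, the indispensable factors of the one-vs-each bound are those of the neighbors. We have determined the worst-case price of discarding the rest, both as a temperature and as a correction at fixed temperature.

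The computational benefit depends on the label set, and we have not tested it experimentally. Nothing is saved when all labels are adjacent, and recognizing neighbors can be hard, as it is for traveling salesman tours (Papadimitriou, 1978). Two questions remain open: the best constant in front of $\log^2\Delta$ in Proposition 8, and a description of all label sets for which $T=1$ suffices.

## A Proof of Proposition 5

We must show that $G(d,T)=d\,\psi(T)-o(d)$ for fixed $T$, and that $T^*(d)=\log d-2\log\log d-\log\log\log d+O(1)$.

The construction starts from a small pool of random sets that approximately generates many labels. Further sets correct the errors exactly. These correcting sets are numerous and must receive very low scores, so we add a few bits that force their total coefficient to be small.

**Lemma 9.** *Let $\nu,k\ge2$ and $r,z\ge1$ be integers, and put*

$$b=\nu r,\qquad n=b+z,\qquad Q=\binom nz,\qquad q=\lceil2k^2\nu^2\log(8n)\rceil.$$

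*For every $T>0$ there are a label set on $n+\nu+k+1$ bits, containing $0$, and a parameter $\theta$ such that $\ell_T(\theta,0)\le3T$ and*

$$\ell(\theta,0)\ge\log\frac Q2-T\left[b\log\left(1+\frac z{b-r}\right)+\nu\log(4\nu q)+\log k+\frac{\log((n+1)Q)}k\right]. \tag{12}$$

*Proof.* *The pool.* Let $A_1,A_2,\dots$ be independent uniform $r$-subsets of $[n]$. Each lies in a given $b$-subset $S$ with probability

$$\pi=\binom br\Big/\binom nr\ge\left(1+\frac z{b-r}\right)^{-r}. \tag{13}$$

Put $M=\lceil2q/\pi\rceil$ and $\delta=1/(2k)$. The first $q$ members of the sequence that lie in $S$ are independent uniform $r$-subsets of $S$. For $i\in S$, let $x_i$ be $\nu/q$ times the number of them containing $i$, so that $\mathbb Ex_i=1$.

Call $S$ *good* if these $q$ sets occur among the first $M$ members of the sequence and $|x_i-1|\le\delta$ for all $i\in S$. By the Chernoff bound, the first condition fails with probability at most $e^{-q/4}\le1/4$. By Hoeffding's inequality, the second fails with probability at most $2ne^{-2q\delta^2/\nu^2}\le1/4$. We can therefore fix a sequence for which at least $Q/2$ of the $b$-subsets are good.

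*The corrections.* For a good $S$, put $\rho_i=1-(1-\delta)x_i$ on $S$ and $\rho_i=0$ elsewhere. Then $0\le\rho_i\le1/k$, and

$$\rho=\int_0^{1/k}\mathbf 1_{B_t}\,dt,\qquad B_t=\{i:\rho_i>t\}. \tag{14}$$

The sets $B_t$ are nested, so at most $n+1$ of them are distinct, counting the empty set. Let $\mathcal B$ collect them over all good $S$. Then $|\mathcal B|\le(n+1)Q$.

*The labels.* Use three disjoint blocks of bits, indexed by $[n]$, $[\nu]$ and $J=\{0,\dots,k\}$, and write a label as a triple of sets. Define three types of *generators*:

1. $(A,\{j\},\emptyset)$, for $A\in\{\emptyset,A_1,\dots,A_M\}$ and $j\in[\nu]$;
2. $(\emptyset,\emptyset,J\setminus\{j\})$, for $j=1,\dots,k$;
3. $(B,\emptyset,J\setminus\{0\})$, for $B\in\mathcal B$.

The label set consists of $0$, the generators, and a *target* $(S,[\nu],J)$ for each good $S$.

Each target is a nonnegative combination of generators. For every $j\in[\nu]$, give weight $(1-\delta)/q$ to $(A,\{j\},\emptyset)$ for each of the $q$ sets $A$ selected for $S$, counted with multiplicity, and weight $\delta$ to $(\emptyset,\{j\},\emptyset)$. Give weight $1/k$ to each generator of type 2. Distribute weight $1/k$ over type 3 according to (14).

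In the first block, a bit $i\in S$ receives $(1-\delta)x_i+\rho_i=1$, and the other bits receive zero. Each bit of the second block receives $(1-\delta)+\delta=1$. Each bit of $J$ lies in $k$ of the $k+1$ sets $J\setminus\{j\}$, each of total weight $1/k$, and so receives one.

The generators thus span the cone of the whole label set. A neighbor of $0$ spans an extreme ray of this cone. Such a ray contains a generator, and it contains only one nonzero binary vector. Hence every neighbor of $0$ is a generator.

*The scores.* Set $\theta=0$ on the first block, and $\theta_j=-T\log(\nu(M+1))$ on the second. The indicators of the $k+1$ sets $J\setminus\{j\}$ are linearly independent. We can therefore choose $\theta$ on $J$ so that generators of type 2 have score $-T\log k$ and those of type 3 have score $-T\log((n+1)Q)$.

The sum of $e^{f_u/T}$ over each type is at most one, so $\ell_T\le3T$. Each of the at least $Q/2$ targets has score

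$$-T\left[\nu\log(\nu(M+1))+\log k+\frac{\log((n+1)Q)}k\right].$$

Now $M+1\le4q/\pi$ and (13) give (12). ∎

*Proof of Proposition 5(a).* Fix $T$ and $s\in(0,1)$. For large $d$, take

$$\nu=k=\lfloor\sqrt d\rfloor,\qquad n=d-2\nu-1,\qquad r=\lfloor sn/\nu\rfloor,\qquad z=n-\nu r.$$

Then $\log Q=d\,h(s)+o(d)$. The first term in the bracket of (12) is $d\,\eta(s)+o(d)$, and the others are $O(\sqrt d\log d)$. Hence

$$\liminf_{d\to\infty}G(d,T)/d\ge h(s)-T\eta(s).$$

Take the supremum over $s$ and combine it with Proposition 2. ∎

*Proof of Proposition 5(b).* Let $T$ be a large integer and take

$$\nu=T,\qquad k=T^2,\qquad z=\lceil T^2\log T\rceil,\qquad r=\lceil ze^{T+14}/T\rceil.$$

Then $\log n=T+O(\log T)$ and $q=O(T^7)$. Also $\log Q\ge z\log(n/z)\ge z(T+14)$. For all large $T$, the terms subtracted from $\log Q$ in the resulting bound on $\ell-\ell_T$ satisfy

$$\begin{aligned}
Tb\log\left(1+\frac z{b-r}\right)&\le\frac{zT^2}{T-1}\le z(T+2),\\
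T\nu\log(4\nu q)&\le9T^2\log T\le9z,\\
\frac Tk\log((n+1)Q)&\le\frac{(z+1)\log(n+1)}T\le2z,\\
T\log k+3T+\log2&<z.
\end{aligned}$$

Their sum is less than $z(T+14)$, so $\ell>\ell_T$.

Put $g(T)=T^2e^T\log T$. For large $T$ the construction uses at most $e^{15}g(T)$ bits, and it can be padded with constant bits. Together with Proposition 3 for $\tau=T-1$, this shows that for all large integers $T$,

$$d\le g(T)/6\ \Longrightarrow\ T^*(d)\le T,\qquad\qquad d\ge e^{15}g(T)\ \Longrightarrow\ T^*(d)>T.$$

Since $g(T+1)\ge e\,g(T)$, it follows that $T^*(d)=g^{-1}(d)+O(1)$. Solving $T+2\log T+\log\log T=\log d$ gives the stated expansion. ∎
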